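# Which Workers Should Share a Hub? Matching Moments of Worker Speeds in Multi-Level Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Level Local SGD, workers of different speeds are grouped under hubs, and each hub averages its workers $q$ times per global round. With IID data and exact global averaging, the existing guarantee is the same for every grouping. We show that the grouping determines the largest step size the algorithm tolerates on smooth non-convex objectives. With exact gradients, a round can safely do the work of $\kappa(\ln q-\ln\ln q)+O(1)$ gradient steps of size $1/L$, and no more. For fixed speeds and sufficiently smooth objectives, $\kappa$ is the number of leading moments on which the speed distributions of the sub-networks agree. For Bernoulli operating rates, $\kappa$ is $0$, $1$ or $3/2$. When $\kappa\ge1$, the known noise-free convergence rate improves by a factor of order $\ln q$. Above the threshold, a round can increase the expected loss, and with fixed speeds the global model can remain at a non-stationary point forever.

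## 1 Introduction

Local SGD saves communication by letting each worker take several gradient steps between model averages. Castiglia, Das and Patterson (2021) extended it to two-level networks whose workers run at different speeds. In their algorithm, Multi-Level Local SGD (MLL-SGD), each hub averages its workers every $\tau$ time steps, however much work they have completed. The hubs average with one another every $q\tau$ time steps. Communication between hubs is expensive, so one would like $q$ to be large.

Anyone who builds such a network must decide which workers share a hub. The usual criteria do not apply: nobody waits, so there is no latency to balance, and the data are IID, so there is no data skew to balance. The original convergence bound gives no preference either. With exact global averaging, it has the same value for every assignment.

That bound requires the step size $\eta$ to satisfy $\eta Lq\tau=O(1)$, where $L$ is the smoothness constant. A whole round then makes the progress of a constant number of gradient steps of size $1/L$. We ask whether some assignments allow more, and how much more.

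Each sub-network acts as a numerical integrator of the gradient flow, and the moments of its workers' step counts determine its error terms. Sub-networks that agree on $\kappa$ moments drift apart by about $\eta^{\kappa}$ in unit time. A saddle point amplifies this difference exponentially, and averaging fails once the difference reaches constant size. We prove that this mechanism gives the threshold up to an additive constant.

Our contributions are the following. 1) We prove convergence of MLL-SGD at step sizes larger than those of earlier analyses by a factor of order $\ln q$. 2) We construct objectives on $\mathbb R^2$ showing that our step-size condition is sharp in both its leading and second-order terms. 3) We derive assignment rules. Grouping workers by speed gives the worst order, while a partition due to Prouhet gives an order that grows with the number of workers.

Section 2 reviews related work. Sections 3 and 4 give the model and the algorithm. Section 5 states the main results, whose proofs are in the appendix. Section 6 applies them, and Section 7 concludes.

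## 2 Related Work

The best general non-convex bounds for Local SGD are those of Koloskova et al. (2020) and Luo et al. (2025); see the comparison in Fradin et al. (2025). After $R$ rounds with initial gap $\Delta$, their noise-free term is $O(L\Delta/R)$. Luo et al. improve this term when the negative curvature is much smaller than $L$, an assumption we do not make. Glasgow et al. (2022) and Patel et al. (2026) exploit finer smoothness conditions in single-level networks with equal speeds.

Wang et al. (2022) show that the grouping of *data* affects hierarchical SGD. Jiang et al. (2019) and Chai et al. (2020) group workers of similar speed to reduce waiting. For a single hub, Wang et al. (2020) analyze the bias caused by unequal step counts on non-IID data, and Pasechnyuk-Vilensky and Takáč (2026) optimize the averaging weights for convex problems. We know of no earlier result that relates the admissible step size to the assignment of speeds to hubs.

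The closest negative result is that of Qin et al. (2024), who show that Local SGD can fail when $\eta\ge 2/(L\tau)$. Their two workers have different objectives. In our examples, all workers compute exact gradients of the same function.

Two of our tools come from numerical analysis: the Gronwall estimate for the global error of an integrator, and modified differential equations (Hairer et al., 2006). The latter were applied to gradient descent by Barrett and Dherin (2021) and to federated learning by Lim et al. (2025). The partitions in Section 6 are classical (Wright, 1959).

## 3 System Model and Problem Formulation

There are $D\ge2$ sub-networks with disjoint worker sets $\mathcal M^{(d)}$. Worker $i$ has weight $a_i>0$, with $\sum_i a_i=1$. Let $b_d=\sum_{i\in\mathcal M^{(d)}}a_i$, and let $v_i=a_i/b_d$ for $i\in\mathcal M^{(d)}$. The hub network is complete and averages exactly.

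A *period* consists of $\tau$ time steps, during which worker $i$ takes $S_i$ gradient steps. We consider two models of speed.

- **Fixed clocks.** $S_i=\tau_i\in\{1,\dots,\tau\}$ in every period.
- **Bernoulli clocks**, as in Castiglia et al. Worker $i$ takes a step at each time independently with probability $p_i\in(0,1)$. Here we assume that each sub-network has at least two workers.

The mean and variance of the step counts within sub-network $d$ are
$$\bar S_d=\sum_{i\in\mathcal M^{(d)}}v_iS_i,\qquad Y_d=\sum_{i\in\mathcal M^{(d)}}v_i(S_i-\bar S_d)^2 .$$
Let $\mu_d=\mathbb E\bar S_d$, $\nu_d=\mathbb EY_d$ and $\mu=\sum_d b_d\mu_d$. We fix an integer smoothness order $r\ge1$.

**Assumption 1.** The objective $F$, shared by all workers, satisfies the following.

- **1a.** $\nabla F$ is $L$-Lipschitz.
- **1b.** $F\ge F_{\inf}>-\infty$.
- **1c.** $\|\nabla F\|\le M$, and $\nabla^jF$ is $M$-Lipschitz for $2\le j\le r$.
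- **1d.** Given the past and the clocks, each mini-batch gradient is unbiased with variance at most $\sigma^2$.

For $r=1$, our convergence proof does not use 1c.

We summarize an assignment by its **balance order** $\kappa$. For fixed clocks, let $P_d=\sum_{i\in\mathcal M^{(d)}}v_i\delta_{\tau_i}$ be the speed distribution of sub-network $d$. Let $m\ge0$ be the largest integer such that all the $P_d$ have the same moments of orders $1,\dots,m$. We set
$$\kappa=\min\{m,r\}.$$
For Bernoulli clocks, we set
$$\kappa=\begin{cases}0&\text{if the }\mu_d\text{ are not all equal},\\ 1&\text{if the }\mu_d\text{ are all equal but the }\nu_d\text{ are not},\\ 3/2&\text{if the }\mu_d\text{ are all equal and so are the }\nu_d.\end{cases}$$

**Assumption 2.**

- **2a.** For fixed clocks, the $P_d$ are not all equal. If $r<m$, they are also not all equal after reduction modulo $\mu$.
- **2b.** For Bernoulli clocks with $\kappa=3/2$, we have $r\ge2$.

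The second part of 2a follows from the first when every $\tau_i>\tau/2$, since the counts then differ by less than $\mu$. This covers the rates above $2-\sqrt2$ required by Castiglia et al.

## 4 Algorithm

In this setting, a *round* of MLL-SGD maps the global model $y_0$ to $y_1$ as follows.

> 1. Every hub sets its model to $y_0$.
> 2. Each sub-network repeats the following $q$ times. Every worker copies its hub's model and takes $S_i$ SGD steps of size $\eta$. The hub averages the results with weights $v_i$.
> 3. The hub models are averaged with weights $b_d$ to give $y_1$.

We write $\bar x_k=\sum_i a_ix_k^{(i)}$ for the average worker model at the start of time step $k$. We measure the step size by
$$\Theta=\eta L\mu q,$$
the number of steps of size $1/L$ to which a round is nominally equivalent.

A step size is **safe** if, with exact gradients, $\mathbb EF(y_1)\le F(y_0)$ for every $F$ satisfying Assumption 1, in every dimension, and for every $y_0$. If $\eta$ is unsafe, so is every $\eta'>\eta$, because running with $\eta'$ on $(\eta/\eta')F$ gives the same iterates. Let $\Theta^*$ be the supremum of the safe values of $\Theta$.

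## 5 Analysis

We hold the network fixed, including $\tau$, the weights and the speeds, and take $q$ large. We first give the convergence result.

**Theorem 1.** *Under Assumptions 1 and 2, suppose $\kappa\ge1$. There are constants $C,q_0$, depending only on the network, $r$ and $M/L$, such that the following holds. If $q\ge q_0$ and*
$$1\le\Theta\le\kappa\ln\frac q{\ln q}-C,$$
*then $\eta$ is safe. Moreover, for every $R\ge1$ and $K=Rq\tau$,*
$$\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(\bar x_k)\|^2\Big]\le\frac{16L\,(F(y_0)-F_{\inf})}{\Theta R}+\frac{C\sigma^2e^{2\Theta}}q .$$

The left side is the error measure of Castiglia et al. With exact gradients and the largest permitted step size, the bound is $O(L\Delta/(\kappa R\ln q))$, where $\Delta=F(y_0)-F_{\inf}$. The earlier bounds give $O(L\Delta/R)$.

The second term shows how much noise this gain tolerates. At $\Theta=\frac14\ln q$, it is $O(\sigma^2/\sqrt q)$. Near the threshold it grows with $q$, so the bound benefits from the full range of step sizes only when gradients are very accurate.

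The next theorem shows that the range cannot be extended.

**Theorem 2.** *Under Assumption 2, there are constants $M_0,C,q_0$, depending only on the network and $r$, such that the following holds. Suppose $M\ge M_0L$, $q\ge q_0$ and*
$$\Theta\ge\kappa\ln\frac q{\ln q}+C .$$

1. *The step size is unsafe, already for objectives on $\mathbb R^2$.*
2. *For fixed clocks, there are an objective on $\mathbb R^2$ satisfying Assumption 1 and a point $y_0$ with $\nabla F(y_0)\ne0$ such that, with exact gradients, the global model equals $y_0$ after every round.*

Exact gradients satisfy Assumption 1d for every $\sigma$, so these examples are admissible at every noise level. The two theorems together locate the threshold.

**Corollary 1.** *Under Assumption 2, for fixed $M\ge M_0L$ and $q\to\infty$,*
$$\Theta^*=\kappa\,(\ln q-\ln\ln q)+O(1).$$

With fixed clocks, each matched moment thus adds $\ln(q/\ln q)$ useful gradient steps per round, until the smoothness of the objective is exhausted. Bernoulli clocks stop this progression at $3/2$, because the realized moments fluctuate even when their expectations agree.

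We comment on two cases excluded by Assumption 2. If fixed clocks have identical distributions $P_d$, then with exact gradients all hubs hold the same model. By (1) below, each period is a descent step once $\eta L$ is below a constant, so $\Theta^*=\Omega(q)$.

For Bernoulli clocks with equal $\mu_d$, equal $\nu_d$ and $r=1$, our proofs give Theorem 1 with $\kappa=1$ and Theorem 2 with $\kappa=3/2$. The threshold is still of order $\ln q$, but we do not determine its leading constant.

## 6 Examples

We now apply Corollary 1 to some assignments. For fixed clocks we take $r\ge m$.

Consider eight equally weighted workers that take $13,14,\dots,20$ steps per period.

| Rule | Hub 1 | Hub 2 | $\Theta^*$ |
|---|---|---|---|
| By speed | 13, 14, 15, 16 | 17, 18, 19, 20 | $O(1)$ |
| Alternating | 13, 15, 17, 19 | 14, 16, 18, 20 | $O(1)$ |
| Back and forth | 13, 16, 17, 20 | 14, 15, 18, 19 | $\ln(q/\ln q)+O(1)$ |
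| Prouhet | 13, 16, 18, 19 | 14, 15, 17, 20 | $2\ln(q/\ln q)+O(1)$ |

The last rule extends to $N=D^{n+1}$ equally weighted workers with counts $\tau_i=\tau_0+i$, for $0\le i<N$. Assign worker $i$ according to its base-$D$ digit sum $s(i)$ modulo $D$. For every $D$-th root of unity $\omega\ne1$,
$$\sum_{i<N}\omega^{s(i)}x^i=\prod_{j=0}^n\sum_{l<D}\omega^lx^{lD^j}$$
has a zero of order exactly $n+1$ at $x=1$. Hence $m=n$, and $\kappa=\log_DN-1$.

Choosing the weights gives more. Take $N$ workers with distinct counts, assign them alternately to two hubs in order of speed, and let $a_i\propto\prod_{j\ne i}|\tau_i-\tau_j|^{-1}$. Then $P_1-P_2$ is a multiple of the divided difference on the points $\tau_i$, so $\kappa=N-2$. This is optimal, since no nonzero signed measure on $N$ points annihilates all polynomials of degree at most $N-1$.

Finally, take Bernoulli clocks with equal weights and a common rate $p$. Then
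$$\nu_d=\big(1-1/|\mathcal M^{(d)}|\big)\,\tau p(1-p).$$
Equally sized sub-networks have $\kappa=3/2$, and all other assignments have $\kappa=1$. Even for identical workers, equal sizes raise the safe step size by a factor tending to $3/2$.

## 7 Conclusion

We have determined the largest safe step size of MLL-SGD as a function of how speeds are assigned to hubs. The result favors sub-networks whose speed distributions agree on as many moments as possible. It is a worst-case statement for large $q$, with constants that depend on the network. For Bernoulli clocks, we proved failure of expected descent above the threshold, but not permanent non-convergence. That question and the case of sparse hub networks remain open.

## A Proof of Theorem 1

Section A.1 fixes notation. Section A.2 shows that all hubs stay near one reference path, and Section A.3 completes the proof.

### A.1 Preliminaries

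Dividing $F$ by $L$ and multiplying $\eta$ by $L$ leaves the iterates unchanged, so we take $L=1$. Constants $C$ may change between lines and never depend on $q$ or $\eta$. When $\Theta=O(\ln q)$, both $\eta\Theta^2$ and $\eta^2q$ tend to zero. Gradients are exact until the end of Section A.3.

Let $V=-\nabla F$ and $T=\mathrm{id}+\eta V$. One period maps the model of hub $d$ by
$$\Phi_d=\sum_{i\in\mathcal M^{(d)}}v_iT^{S_i}.$$
Since $V$ is 1-Lipschitz and $S_i\le\tau$,
$$\Phi_d(x)=x+\eta\bar S_d\big(V(x)+O(\eta\|V(x)\|)\big),\qquad \operatorname{Lip}(\Phi_d)\le1+\eta\bar S_d+C\eta^2. \tag{1}$$
When it exists, $B_n(x)$ denotes the $(n+1)$-st time derivative at time zero of the gradient flow from $x$. In particular, $B_1=V'V$.

### A.2 Lemmas

**Lemma 1.** *For fixed clocks with $\kappa\ge1$,*
$$\|\Phi_d(x)-\Phi_1(x)\|\le C\eta^{\kappa+1}\|V(x)\|.$$
*If $F$ is $C^\infty$, then uniformly on compact sets,*
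$$\Phi_d-\Phi_1=\eta^{m+1}\xi_dB_m+O(\eta^{m+2}),\qquad \xi_d=\frac1{(m+1)!}\int s^{m+1}\,d(P_d-P_1).$$

*Proof.* Let $V_1=V$ and $V_{j+1}=(V_j\circ T-V_j)/\eta$. For $j<r$,
$$V_{j+1}(x)=\int_0^1V_j'(x+t\eta V(x))\,V(x)\,dt .$$
By induction, for $j\le r$, the map $V_j$ and its derivatives up to order $r-j$ are bounded and Lipschitz, uniformly in $\eta\le1$. In particular $V_\kappa$ is Lipschitz, so $\|V_{\kappa+1}\|\le C\|V\|$.

Newton's forward difference formula gives
$$T^sx=x+\sum_{j=1}^{\tau}\binom sj\eta^jV_j(x),\qquad 0\le s\le\tau .$$
Since $\binom sj$ is a polynomial of degree $j$ in $s$, the terms with $j\le m$ cancel in $\Phi_d-\Phi_1$. For $j>\kappa$, the difference $\eta^jV_j(x)$ is a linear combination, with bounded coefficients, of the vectors $\eta^{\kappa+1}V_{\kappa+1}(T^lx)$ with $l\le\tau$. As $\|V(T^lx)\|\le C\|V(x)\|$, the first claim follows.

For smooth $F$, all the $V_j$ are locally bounded and $V_{m+1}=B_m+O(\eta)$. This gives the second claim. ∎

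**Lemma 2.** *Consider Bernoulli clocks with all $\mu_d=\mu$, and let $r\ge2$. Let $\varphi^\eta_t$ be the flow of $V_\eta=V+\eta\frac{\nu_1-\mu}{2\mu}B_1$. Then*
$$\Phi_d(x)=\varphi^\eta_{\eta\bar S_d}(x)+\eta^2\xi_dB_1(x)+O(\eta^3\|V(x)\|),\qquad \xi_d=\frac12\Big(Y_d-\frac{\nu_1}\mu\bar S_d\Big).$$
*The variable $\xi_d$ has mean $(\nu_d-\nu_1)/2$ and positive variance.*

*Proof.* By Assumption 1c, $V'$ and $B_1$ are Lipschitz. Up to errors $O(\eta^3\|V(x)\|)$, Taylor expansion gives
$$\Phi_d(x)=x+\eta\bar S_dV+\tfrac{\eta^2}2\big(Y_d+\bar S_d^2-\bar S_d\big)B_1,$$
$$\varphi^\eta_{\eta\bar S_d}(x)=x+\eta\bar S_dV+\tfrac{\eta^2}2\big(\bar S_d^2+(\nu_1/\mu-1)\bar S_d\big)B_1 .$$
Subtracting proves the expansion. Sub-network 1 has at least two workers, so $\nu_1>0$. Thus $\xi_d=0$ when all $S_i=0$, and $\xi_d<0$ when all $S_i=\tau$. Both events have positive probability. ∎

We now define a deterministic reference path $z_0,\dots,z_q$. For fixed clocks, let $z_j=\Phi_1^j(y_0)$. For Bernoulli clocks, let $z_j=\varphi_{\eta\mu j}(y_0)$, where $\varphi$ is the flow of $V$ if $\kappa=1$ and of $V_\eta$ if $\kappa=3/2$. Put
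$$G_j=\|V(z_j)\|,\qquad Q=\eta\mu\sum_{j<q}G_j^2 .$$
Let $x_j^d$ be the model of hub $d$ after $j$ periods.

**Lemma 3.** *Suppose $\kappa\ge1$ and $1\le\Theta\le\kappa\ln q$. For large $q$ and all $j\le q$,*
$$F(z_q)\le F(y_0)-(1-C\eta)Q,\qquad G_j^2\le CQ, \tag{2}$$
$$\mathbb E\|x_j^d-z_j\|^2\le CQ\big(\eta^{2\kappa}e^{2\eta\mu j}+\eta\Theta\big). \tag{3}$$

*Proof.* In every case, $z_{j+1}=z_j+\eta\mu V(z_j)+O(\eta^2G_j)$. Smoothness gives the first part of (2), and also $|G_{j+1}-G_j|\le2\eta\mu G_j$. Since $\Theta\ge1$, at least $\lfloor1/(\eta\mu)\rfloor$ indices $l<q$ lie within $1/(\eta\mu)$ of $j$. Each has $G_l\ge G_j/C$, which gives the second part.

For fixed clocks, (1), (2) and Lemma 1 give
$$\|x_{j+1}^d-z_{j+1}\|\le(1+\eta\mu+C\eta^2)\|x_j^d-z_j\|+C\eta^{\kappa+1}\sqrt Q .$$
Summing this recursion proves (3).

For Bernoulli clocks, let $t_j$ be $\eta$ times the sum of $\bar S_d$ over the first $j$ periods. We call it the hub's *own time*. Gronwall's inequality gives
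$$\|\varphi_{t_j}(y_0)-z_j\|\le G_j\big(e^{2|t_j-\eta\mu j|}-1\big).$$
By Hoeffding's lemma, $t_j-\eta\mu j$ is sub-Gaussian with variance proxy $O(\eta^2q)=O(\eta\Theta)$. Hence
$$\mathbb E\|\varphi_{t_j}(y_0)-z_j\|^2\le CQ\eta\Theta. \tag{4}$$

It remains to bound $\delta_j=x_j^d-\varphi_{t_j}(y_0)$. Let $e_j=(\mathbb E\|\delta_j\|^2)^{1/2}$. By (2) and (4), $\mathbb E\|V(x_j^d)\|^2\le C(Q+e_j^2)$. With $\bar S_d$ denoting the value in the next period, put
$$A_j=\varphi_{\eta\bar S_d}(x_j^d)-\varphi_{\eta\bar S_d}(\varphi_{t_j}(y_0)).$$
Then $\|A_j\|\le(1+\eta\bar S_d+C\eta^2)\|\delta_j\|$ and $A_j=\delta_j+O(\eta\|\delta_j\|)$.

If $\kappa=1$, (1) gives $\delta_{j+1}=A_j+O(\eta^2\|V(x_j^d)\|)$. The next period is independent of the past, so
$$e_{j+1}\le(1+\eta\mu+C\eta^2)e_j+C\eta^2\sqrt Q .$$

If $\kappa=3/2$, Lemma 2 gives $\delta_{j+1}=A_j+\eta^2\xi_dB_1(x_j^d)+O(\eta^3\|V(x_j^d)\|)$, with $\mathbb E\xi_d=0$ and $\|B_1\|\le\|V\|$. The cross terms in $\|\delta_{j+1}\|^2$ that involve $A_j$ therefore have conditional expectation at most
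$$C\eta^3\|\delta_j\|\,\|V(x_j^d)\|\le C\eta^2\|\delta_j\|^2+C\eta^4\|V(x_j^d)\|^2 .$$
It follows that
$$e_{j+1}^2\le(1+2\eta\mu+C\eta^2)e_j^2+C\eta^4Q .$$

In both cases $e_j^2\le CQ\eta^{2\kappa}e^{2\eta\mu j}$. Together with (4), this proves (3). ∎

### A.3 Proof of Theorem 1

Suppose $\Theta\le\kappa\ln(q/\ln q)-C_0$. Since $\eta\le\kappa\ln q/(\mu q)$, we have $\eta^\kappa e^\Theta\le Ce^{-C_0}$. So
$$\lambda^2:=\eta^{2\kappa}e^{2\Theta}+\eta\Theta^2$$
is as small as we wish once $C_0$ and $q$ are large.

By (3) and Jensen's inequality, $\mathbb E\|y_1-z_q\|^2\le C\lambda^2Q$. Expanding $F$ around $z_q$ and using (2),
$$\mathbb EF(y_1)\le F(z_q)+C\lambda Q\le F(y_0)-\tfrac34Q,\qquad \mathbb E\|\nabla F(y_1)\|^2\le CQ. \tag{5}$$
Thus $\eta$ is safe.

During period $j+1$, each worker of hub $d$ stays within $C\eta\|V(x_j^d)\|$ of $x_j^d$. Therefore
$$\|\nabla F(\bar x_k)\|\le(1+C\eta)\Big(G_j+\sum_db_d\|x_j^d-z_j\|\Big).$$
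Squaring, averaging over the round and applying (3),
$$\frac1{q\tau}\sum_{k=1}^{q\tau}\mathbb E\|\nabla F(\bar x_k)\|^2\le\frac{3(1+C\lambda^2)Q}\Theta\le\frac{4Q}\Theta. \tag{6}$$

We now add noise. Couple the noisy and exact rounds by giving them the same starting point and clocks. One gradient step multiplies a worker's mean squared discrepancy by at most $(1+\eta)^2$ and adds at most $\eta^2\sigma^2$. By Jensen's inequality, one period multiplies a hub's mean squared discrepancy by at most $1+2\eta\mu+C\eta^2$ and adds at most $C\eta^2\sigma^2$. Throughout period $j+1$, the mean squared discrepancy is therefore at most $C\eta\sigma^2e^{2\eta\mu j}$.

By smoothness and Young's inequality, (5) and (6) give for the noisy round
$$\mathbb EF(y_1)\le F(y_0)-\tfrac12Q+C\eta\sigma^2e^{2\Theta},$$
$$\frac1{q\tau}\sum_{k=1}^{q\tau}\mathbb E\|\nabla F(\bar x_k)\|^2\le\frac{8Q}\Theta+\frac{C\sigma^2e^{2\Theta}}q .$$
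Apply both inequalities conditionally in each round. Eliminating $Q$, summing over the rounds and using $\eta/\Theta=1/(\mu q)$ proves the theorem. ∎

## B Proof of Theorem 2

For $\kappa\ge1$, the objective has three parts. A small perturbation places the hubs on opposite sides of a ridge, at distance at least $c\eta^\kappa$ from it. The ridge amplifies this distance. Two bowls then carry the hubs to points whose average we can prescribe. Throughout, $L=1$ and gradients are exact.

### B.1 Preliminaries

We use two standard facts. First, let $x(t)$ be a gradient flow line, and start hub $d$ within $O(\eta)$ of $x(0)$. In (1), the terms $\eta(\bar S_d-\mu_d)V$ are martingale differences of size $O(\eta)$. Gronwall's inequality then gives
$$\mathbb E\|x_j^d-x(\eta\mu_dj)\|^2=O(\eta)\qquad\text{for }j=O(1/\eta). \tag{7}$$

Second, we use the existence of modified equations (Hairer et al., 2006, Section IX.1). Suppose $\Psi_h(x)=x+hV(x)+O(h^2)$ is smooth in $(h,x)$. For every $n$, there are smooth fields $W_1,\dots,W_n$ such that the time-$h$ flow of $V+hW_1+\dots+h^nW_n$ equals $\Psi_h+O(h^{n+2})$, uniformly on compact sets. These fields are determined uniquely and locally by $\Psi$.

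We write points of the plane as $x=(u,w)$. Fix a smooth nonzero function $\psi\ge0$ supported in $[1,2]$, and let
$$\mathcal R=[-1,4\tau/\mu]\times[-\tfrac12,\tfrac12],\qquad J=\lceil3/(\eta\mu)\rceil,\qquad \pi_0=2^{-D-1}.$$

### B.2 Lemmas

**Lemma 4.** *Let $\kappa\ge1$, and let $\varepsilon>0$ be small enough. There are signs $s_d\in\{\pm1\}$, not all equal, and $c>0$ such that the following holds for all small $\eta$.*

*There are a point $y_0=(0,w_0)$ with $|w_0|\le\varepsilon$ and a smooth function $g$ supported in $[1,2]\times[-1,1]$, whose derivatives of orders $0$ to $r+1$ are $O(\varepsilon)$. For any objective equal to*
$$-u-w^2/4-g(u,w)$$
*on $\mathcal R$, the iterates from $y_0$ stay in $\mathcal R$ for $J$ periods. With probability at least $\pi_0$, and surely for fixed clocks, every hub model $x_J^d=(u,w)$ satisfies*
$$5/2\le u\le7/2,\qquad s_dw\ge c\eta^\kappa. \tag{8}$$

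*Proof.* Each step adds $(1+O(\varepsilon))\eta$ to $u$ and maps $w$ to $(1+\eta/2)w+O(\varepsilon\eta)$. There are at most $\tau J$ time steps, so the iterates stay in $\mathcal R$. The bound on $u$ in (8) holds with probability tending to one, by the law of large numbers. We obtain the bound on $w$ in two cases.

**Case 1: fixed clocks with $r<m$.** By Assumption 2a, there is a smooth $\mu$-periodic function $\gamma_0$ whose integrals against the $P_d$ are not all equal. Let $\gamma(t)=\gamma_0(t+1)-\gamma_0(t)-c_0$. Then
$$c_d:=\sum_{i\in\mathcal M^{(d)}}v_i\sum_{l=0}^{\tau_i-1}\gamma(l)=\int\gamma_0\,dP_d-\gamma_0(0)-c_0\mu .$$
Choose $c_0$ so that the $c_d$ are nonzero and take both signs, and let $s_d=\operatorname{sign}c_d$.

Let $\chi_0$ be smooth and supported in $[-2,2]$, with $\chi_0(t)=t$ on $[-1,1]$. Take $w_0=0$ and
$$g(u,w)=\varepsilon\eta^{r+1}\gamma(u/\eta)\,\psi(u)\,\chi_0(w/\eta).$$
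Its derivatives up to order $r+1$ are $O(\varepsilon)$. While $|w|\le\eta$, a step maps $w$ to
$$(1+\eta/2)w+\varepsilon\eta^{r+1}\gamma(u/\eta)\psi(u).$$
By induction, $|w|\le C\varepsilon\eta^r\le\eta$ throughout the $J$ periods. Hence $\partial_ug=O(\varepsilon^2\eta)$ at every iterate. After $j$ periods and $l$ further steps, a worker therefore has $u/\eta=j\mu+l+O(\varepsilon^2)$.

By the periodicity of $\gamma$, the second coordinate of hub $d$ satisfies
$$w_{j+1}=\big(1+\eta\mu/2+O(\eta^2)\big)w_j+\varepsilon\eta^{r+1}\big(c_d\psi(\eta\mu j)+O(\varepsilon^2+\eta)\big).$$
Summing,
$$w_J=\varepsilon\eta^r\Big(\frac{c_d}\mu\int e^{(3-t)/2}\psi(t)\,dt+O(\varepsilon^2+\eta)\Big).$$
Since $\kappa=r$, this gives (8).

**Case 2: fixed clocks with $m\le r$, or Bernoulli clocks.** Let $n=m$ for fixed clocks and $n=1$ for Bernoulli clocks. Take
$$g(u,w)=\varepsilon w\big(\psi'(u)-\psi(u)/2\big),$$
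cut off smoothly in $1/2\le|w|\le1$. The iterates never meet the cutoff, so we omit it when defining flows.

For small $\varepsilon$, each gradient flow line through $\mathcal R$ crosses $u=3$ transversally. Let $I(x)$ be the value of $w$ at this crossing. The function $I$ is smooth in $(x,\varepsilon)$, and it equals $we^{(3-u)/2}$ at $\varepsilon=0$.

Let $x(t)$ be the flow line with $I=0$ that starts on $u=0$. By smooth dependence on $\varepsilon$,
$$x(t)=(t,\varepsilon\psi(t))+O(\varepsilon^2)\quad\text{in }C^{n+1}([0,3]).$$
Put $H=\langle\nabla I,B_n\rangle$. Since $n\ge1$, we have $H(x(t))=\varepsilon e^{(3-t)/2}\psi^{(n+1)}(t)+O(\varepsilon^2)$. Integration by parts gives
$$\bar H:=\int_0^3H(x(t))\,dt=\frac{\varepsilon}{2^{n+1}}\int e^{(3-t)/2}\psi(t)\,dt+O(\varepsilon^2)>0 .$$
We fix $\varepsilon$ from now on.

There is a smooth field $V_\eta=V+O(\eta)$, with flow $\varphi^\eta$, such that
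$$\Phi_d(x)=\varphi^\eta_{\eta\bar S_d}(x)+\eta^{n+1}\xi_dB_n(x)+O(\eta^{n+2}). \tag{9}$$
For Bernoulli clocks, this is Lemma 2. For fixed clocks, take the modified field of $\Phi_1$ with $h=\eta\mu$ and apply Lemma 1. On $u>2$, the field $V_\eta$ is symmetric under $w\mapsto-w$, so it is tangent to the line $w=0$.

Define $I_\eta$ from $V_\eta$ in the same way as $I$ from $V$. Then $I_\eta=I+O(\eta)$ in $C^2$, and $I_\eta$ is constant along $\varphi^\eta$. Near $(3,0)$, it vanishes on $w=0$ and has $w$-derivative close to one. By (7), it therefore suffices to prove (8) with $I_\eta(x_J^d)$ in place of $w$.

For any constant $c_0$, we can choose $y_0$ on $u=0$, within $O(\eta)$ of $x(0)$, so that $I_\eta(y_0)=-c_0\eta^n$. Let $\xi_{d,j}$ be the value of $\xi_d$ in period $j+1$. By (9),
$$I_\eta(x_J^d)=-c_0\eta^n+\eta^{n+1}\sum_{j<J}\xi_{d,j}H(x_j^d)+O(\eta^{n+1}). \tag{10}$$

If $\kappa=n$, the means $\mathbb E\xi_d$ are not all equal. By (7), (10) and the law of large numbers,
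$$\eta^{-n}I_\eta(x_J^d)\longrightarrow-c_0+\bar H\,\mathbb E\xi_d/\mu$$
in probability. Choose $c_0$ so that these limits are nonzero and take both signs. This gives (8).

If $\kappa=3/2$, then $n=1$ and every $\mathbb E\xi_d=0$. Take $c_0=0$. By (7) and orthogonality of martingale differences,
$$\eta^{-3/2}I_\eta(x_J^d)=\sqrt\eta\sum_{j<J}\xi_{d,j}H(x(\eta\mu j))+O_{L^2}(\sqrt\eta).$$
By the Lindeberg theorem, this converges in distribution to a centered Gaussian with variance
$$\frac{\operatorname{Var}\xi_d}\mu\int_0^3H(x(t))^2\,dt>0 .$$
The hubs are independent. So for any prescribed signs and small enough $c$, (8) has probability at least $\pi_0$. ∎

We now build the full objective. Fix a small $\varepsilon$, and take $g$, $y_0$ and $s_d$ from Lemma 4. Let $\beta=\sum_{d:s_d=1}b_d\in(0,1)$. For $z\in[-1,1]^2$, put
$$z_+=z+(0,4/\beta),\qquad z_-=z-(0,4/(1-\beta)),$$
so that $\sum_db_dz_{s_d}=z$. Choose smooth functions with the following properties.

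- $U$ is even, $0\le U''\le1$, $U(w)=w^2/2$ for $|w|\le1/2$, and $U'(w)=1$ for $w\ge2$.
- $A(t)=t$ for $t\le1/2$, $0\le A'\le1$, and $A'(t)=0$ for $t\ge1$.
- $\alpha$ takes values in $[1/2,1]$ and is nondecreasing on $(-\infty,1]$. It equals $1$ on $[1/2,1]$ and $1/2$ outside $[1/4,2]$.
- $\theta$ is even and nondecreasing in $|t|$. It equals $0$ for $|t|\le1$ and $1$ for $|t|\ge2$.
- $\chi:\mathbb R^2\to[0,1]$ has compact support. It equals $1$ on a square whose interior contains $[-3,3]^2$ and all possible $z_\pm$.
- $\chi_1:\mathbb R^2\to[0,1]$ equals $1$ within distance $1/4$ of $(-1,0)$ and vanishes beyond distance $1/2$.

For a large scale $\ell$, define the ridge and the bowls by
$$\rho(x)=-\ell A(u/\ell)-\alpha(u/\ell)U(w)-g(x),\qquad \rho_\pm(x)=\frac{\|x-\ell z_\pm\|^2}{2\ell}-C_1\ell .$$
Choose $C_1$, independent of $\ell\ge1$, so that $\rho_\pm\le\rho$ on $[-2\ell,2\ell]^2$. Set
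$$F_z(x)=\chi(x/\ell)\Big[\big(1-\theta(w/\ell)\big)\rho(x)+\theta(w/\ell)\,\rho_{\operatorname{sign}w}(x)\Big].$$
Then $|F_z|\le C_2\ell$, with $C_2$ independent of $\ell$. We also use a version with a hill,
$$F_z^+(x)=F_z(x)+\frac{4C_2}{\pi_0}\,\ell\,\chi_1(x/\ell).$$

**Lemma 5.** *There are constants $\ell,M_0,C_0$ such that the following holds when $\Theta=\kappa\ln(q/\ln q)+C_0$ and $q$ is large. For every $z\in[-1,1]^2$, both $F_z$ and $F_z^+$ satisfy Assumption 1 with $L=1$ and $M=M_0$. On either objective,*
$$\|y_1-\ell z\|\le\ell/4$$
*with probability at least $\pi_0/2$, and surely for fixed clocks.*

*Proof.* We first bound the Hessian in three regions. Where $|w|>2$, both $U''$ and $g$ vanish, and the Hessian is $O(1/\ell)$. Where $|w|\le2$ and $u/\ell\notin[1/4,2]$, its norm is at most $1/2+O(\varepsilon)+O(1/\ell)$.

In the remaining region, the objective is $-\ell A(u/\ell)-\alpha(u/\ell)U(w)$. There,
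$$|F_{uu}|\le C/\ell,\qquad |F_{ww}|\le\alpha,\qquad |F_{uw}|\le|\alpha'|/\ell .$$
The function $1-\alpha$ is nonnegative with bounded second derivative, so $(\alpha')^2\le C(1-\alpha)$. For large $\ell$, this gives $(1-|F_{uu}|)(1-|F_{ww}|)\ge F_{uw}^2$.

Hence the Hessian has norm at most one everywhere. All other derivatives up to order $r+1$ are bounded independently of $\eta$. We fix $\ell$ large enough that Lemma 4 also applies on $\mathcal R$.

Suppose (8) holds. We follow one hub in its own time, which advances by $\eta\bar S_d$ per period. By (1), its velocity in this time is $-\nabla F+O(\eta)$.

*Along the ridge.* While $u>2$ and $|w|\le\ell$, a gradient step is
$$u\mapsto u+\eta\big(A'(u/\ell)+\alpha'(u/\ell)U(w)/\ell\big),\qquad w\mapsto w+\eta\,\alpha(u/\ell)U'(w).$$
The first map is increasing in $u$ and fixes $u=\ell$, so $u\le\ell$ is preserved. Both $u$ and $s_dw$ are nondecreasing, so the hub meets neither the support of $g$ nor the hill.

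As long as $|w|\le1/4$, the coordinate $u$ reaches $[\ell/2,\ell]$ within constant time. There $\alpha=1$, and a period multiplies $w$ by
$$\sum_iv_i(1+\eta)^{S_i}\ge(1+\eta)^{\bar S_d}.$$
Starting from (8), the hub thus has $s_dw\ge1/4$ by own time $\kappa\ln(1/\eta)+C$.

*Into the bowl.* The strip $|u|\le\ell$ is preserved, because $u\mapsto u-\eta\,\partial_uF_z$ is increasing and $-\partial_uF_z$ does not point outward at $u=\pm\ell$. For $1/4\le|w|\le5\ell/2$, the outward component of $-\nabla F$ is
$$(1-\theta)\,\alpha\,U'(|w|)+\theta\big(|(z_{s_d})_2|-|w|/\ell\big)+\frac{|\theta'|}\ell(\rho-\rho_{s_d})\ \ge\ \frac18 .$$
Here we used $|(z_\pm)_2|\ge3$. So the hub reaches $s_dw\ge5\ell/2$ after a further constant time.

*Inside the bowl.* The objective now equals $\rho_{s_d}$. Every step moves along the segment toward $\ell z_{s_d}$ and contracts the distance by $1-\eta/\ell$. After a further constant time, the hub is within $\ell/4$ of $\ell z_{s_d}$, and it stays there.

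The total own time needed is at most $\kappa\ln(1/\eta)+C\le\kappa\ln(q/\ln q)+C'$, with $C'$ independent of $C_0$ and $z$. The own time available has mean $\Theta$ and variance $O(\eta^2q)\to0$. Taking $C_0=C'+1$ and averaging the hubs proves the lemma. ∎

### B.3 Proof of Theorem 2

**The case $\kappa\ge1$.** By the scaling argument in Section 4, it suffices to treat the value of $\Theta$ in Lemma 5.

For the first claim, take $F=F_z^+$ with $z=(-1,0)$. With probability at least $\pi_0/2$, the point $y_1$ lies on top of the hill. Hence
$$\mathbb EF(y_1)\ge-C_2\ell+\frac{\pi_0}2\cdot\frac{4C_2\ell}{\pi_0}>0\ge F(y_0).$$

For the second claim, take fixed clocks, and let $y_1(z)$ be the result of one round on $F_z$. The map
$$z\mapsto z-\big(y_1(z)-y_0\big)/\ell$$
is continuous. By Lemma 5, it sends $[-1,1]^2$ into itself. Brouwer's theorem gives a point $z$ with $y_1(z)=y_0$. Every later round repeats the first, while $\|\nabla F_z(y_0)\|\ge1$.

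**The case $\kappa=0$.** The $\mu_d$ take at least two distinct positive values. We can therefore choose a smooth embedded arc $\Gamma:[-1,\tau+1]\to\mathbb R^2$, with nonzero velocity, such that
$$\Gamma(0)=0,\qquad \sum_db_d\Gamma(\mu_d)=0 .$$
For $z$ in a small closed disc around the origin, the arc
$$\Gamma_z(t)=\Gamma(t)+\frac{t^2}{\sum_db_d\mu_d^2}\,z$$
is also embedded.

In a tubular neighborhood of $\Gamma_z$, let $f_z$ equal $-\int_0^t\|\Gamma_z'\|^2$ on the normal segment at $\Gamma_z(t)$. Multiply by a fixed cutoff in normal coordinates that equals one near $\Gamma_z([0,\tau])$, and extend by zero. Then $f_z$ has compact support, depends smoothly on $z$, and has $\Gamma_z|_{[0,\tau]}$ as a gradient flow line.

Let $F=f_z/(\eta q)$. This satisfies Assumption 1 once $\Theta$ exceeds a constant. Running with step size $\eta$ on $F$ is the same as running with step size $1/q$ on $f_z$. By (7), as $q\to\infty$,
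$$y_1\longrightarrow\sum_db_d\Gamma_z(\mu_d)=z$$
in mean square, uniformly in $z$, when $y_0=0$.

Taking $z$ to be a small positive multiple of $-\Gamma'(0)=\nabla f_z(0)$ gives $f_z(z)>f_z(0)$, which proves the first claim. For fixed clocks and large $q$, the continuous map $z\mapsto z-y_1(z)$ sends the disc into itself. Brouwer's theorem gives a point $z$ with $y_1(z)=0$, which proves the second claim. ∎
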